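\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Stability Proof for Kalman Filtering With Relays and Bounded Noise Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the stability theorem of Leong and Quevedo for Kalman filtering with relays over i.i.d.\ fading channels. The theorem concerns a gateway that picks the relay configuration minimizing the expected trace of the next error covariance. It bounds the expected error covariance when, under some policy based on the channel gains alone, the observation matrix has full column rank with sufficiently high probability. The proof rests on one elementary fact: after a measurement update, the error covariance of the measured outputs is at most the noise covariance. The measurement noise variances, including quantization noise, must be bounded in time. The original statement leaves this requirement implicit, and we show that in the original quantizer model the conclusion fails whenever it is violated.
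\end{abstract}

\section{Introduction}
The study of Kalman filter stability under random packet loss goes back to \cite{Sinopoli}. For fading channels, sufficient conditions for a bounded expected error covariance were obtained in \cite{QALD} under power control, in \cite{QAJ} for correlated links, and in \cite{QOA} for controllers that may use the current error covariance. These conditions weigh the norm of the system matrix against the probability that the received measurements do not determine the state.

Leong and Quevedo \cite{LQ} considered relays that forward measurements or combine them by XOR, with the relay configuration optimized one step ahead. Their stability result \cite[Theorem V.2]{LQ} requires a condition of this type only for a reference policy. The proof shows that the covariance process is Markovian, compares the optimized configuration with the reference policy, and conditions on the rank of the observation matrix. It then refers to \cite{QALD,QOA} for the key drift inequality, and to \cite{QOA} for a stochastic Lyapunov argument. The closest explicit bound is \cite[Theorem 1]{QOA}, which is expressed through left inverses of the observation matrices. As we recall that line of work, the left inverse supplies an auxiliary estimator, which the Kalman filter must outperform by optimality.

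In this note we prove the theorem directly from the Riccati recursion. We keep from \cite{LQ} the use of the trace and the comparison with the reference policy. The rest reduces to one deterministic inequality, valid for every reception pattern, and one expectation. No auxiliary estimator, optimality property of the filter, Markov property or stochastic stability theorem is used. The matrix identity behind the inequality is standard, and is familiar in data assimilation, see e.g.\ \cite{Desroziers}. The simplification lies in applying it here.

One hypothesis has to be made explicit. The constant $W$ in the proof in \cite{LQ} presupposes that the noise variances are bounded in time, as is assumed in \cite{QAJ} and, through stationarity, in \cite{QOA}. Our one step bound holds without this assumption, but exponential boundedness does not. Section \ref{quantizer_sec} shows that in the model of \cite{LQ} the assumption excludes only cases in which the conclusion is false. That section is not needed for the stability proof.

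\section{System model}
\label{model_sec}
The state $x_k\in\mathbb{R}^n$ and the scalar outputs of $M$ sensors obey
\begin{equation*}
x_{k+1}=Ax_k+w_k,\qquad y_{i,k}=C_ix_k+v_{i,k},\quad i=1,\dots,M.
\end{equation*}
The noises are white, zero mean and Gaussian, with covariances $Q>0$ and $R_i\geq0$.\footnote{For Hermitian matrices, $X\leq Y$ means that $Y-X$ is positive semi-definite, and $X>0$ that $X$ is positive definite. The spectral norm is written $\|\cdot\|$.} They are independent of each other and of $x_0$, which has finite second moment. The outputs are quantized, and $\breve R_k$ denotes the deterministic covariance of the measurement and quantization noise together. The choice made in \cite{LQ} is the diagonal matrix with entries
\begin{equation}
\label{quantizer}
\breve R_{i,k}=R_i+\delta_b\,\mathbb{E}[y_{i,k}^2],
\end{equation}
where $\delta_b>0$ depends on the bit rate. We use (\ref{quantizer}) only in Section \ref{quantizer_sec}.

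At time $k$ the gateway observes the vector $\mathbf{g}_k$ of channel gains, which is i.i.d.\ and independent of the past, and selects a relay configuration $\bm\phi_k$ from a finite set $\bm\Phi$. Let $\theta_{i,k}\in\{0,1\}$ indicate whether it then recovers measurement $i$. The observation matrix
\begin{equation*}
\breve C_k\triangleq\mathrm{col}(\theta_{1,k}C_1,\dots,\theta_{M,k}C_M)
\end{equation*}
ranges over a finite set $\mathcal H$. Given the past, $\mathbf{g}_k$ and $\bm\phi_k$, it equals $H\in\mathcal H$ with a probability $\pi_k(H|\mathbf{g}_k,\bm\phi_k)$ that does not otherwise depend on the past. These probabilities encode the relay operations, the modulation and the given transmit powers. Their form will play no role.

\section{Kalman filter with relay configuration selection}
\label{KF_sec}
Starting from a fixed $P_0\geq0$, the prediction error covariance evolves as $P_{k+1}=F_k(P_k,\breve C_k)$, where
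\begin{equation}
\label{Riccati}
\begin{split}
F_k(X,H)&\triangleq AZA^T+Q,\\
Z&\triangleq X-XH^T(HXH^T+\breve R_k)^{-1}HX.
\end{split}
\end{equation}
We take $\breve R_k>0$, which is needed for (\ref{Riccati}) to be defined when every packet is lost. The updated covariance $Z$ satisfies
\begin{equation}
\label{Z_bounds}
0\leq Z\leq X.
\end{equation}
The upper bound is immediate. The lower bound holds because $Z$ is a Schur complement of the positive semi-definite matrix $\mathrm{col}(I,H)\,X\,\mathrm{col}(I,H)^T+\mathrm{diag}(0,\breve R_k)$.

The expected trace of $P_{k+1}$ under configuration $\bm\phi$ is
\begin{equation*}
J_k(\bm\phi)\triangleq\sum_{H\in\mathcal H}\pi_k(H|\mathbf{g}_k,\bm\phi)\Tr F_k(P_k,H),
\end{equation*}
a function of $P_k$ and $\mathbf{g}_k$. The gateway of \cite{LQ} uses
\begin{equation}
\label{selection}
\bm\phi_k^*\in\arg\min_{\bm\phi\in\bm\Phi}J_k(\bm\phi).
\end{equation}

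\section{Stability of the Kalman filter}
\label{stability_sec}
\begin{definition}
Exponential boundedness of the filter means that $\Tr\mathbb{E}[P_k]\leq\alpha\rho^k+\beta$ for all $k$, for some finite $\alpha,\beta$ and some $\rho\in[0,1)$.
\end{definition}

Put $s(H)=1$ if $H$ has full column rank, and $s(H)=0$ otherwise. Fix $\kappa\geq0$ such that
\begin{equation}
\label{kappa}
A^TA\leq(1-s(H))\|A\|^2I+\kappa H^TH,\qquad\forall H\in\mathcal H.
\end{equation}
Any large $\kappa$ will do, since $\mathcal H$ is finite, $A^TA\leq\|A\|^2I$, and $H^TH>0$ when $s(H)=1$. For a policy $\bm\phi^\sharp(\mathbf{g}_k)$ that uses only the current gains, the probability of rank deficiency is
\begin{equation*}
\nu_k(\mathbf{g}_k)\triangleq\sum_{H\in\mathcal H}(1-s(H))\,\pi_k(H|\mathbf{g}_k,\bm\phi^\sharp(\mathbf{g}_k)).
\end{equation*}

\begin{theorem}
\label{main_thm}
Assume that, for some such policy $\bm\phi^\sharp$,
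\begin{equation}
\label{condition}
\|A\|^2\,\mathbb{E}[\nu_k(\mathbf{g}_k)]\leq\rho<1,\qquad\forall k.
\end{equation}
Then under the selection rule (\ref{selection}),
\begin{equation}
\label{recursion}
\Tr\mathbb{E}[P_{k+1}]\leq\rho\Tr\mathbb{E}[P_k]+c_k,\quad c_k\triangleq\Tr Q+\kappa\Tr\breve R_k.
\end{equation}
If $\{\breve R_k\}$ is bounded, the filter is exponentially bounded, with
\begin{equation}
\label{final_bound}
\Tr\mathbb{E}[P_k]\leq\rho^k\Tr P_0+\frac{\sup_jc_j}{1-\rho}.
\end{equation}
\end{theorem}

\begin{proof}
In (\ref{Riccati}), write $R=\breve R_k$ and $S=HXH^T+R$. Then
\begin{equation}
\label{output_bound}
\begin{split}
HZH^T&=(S-R)-(S-R)S^{-1}(S-R)\\
&=R-RS^{-1}R\;\leq\;R.
\end{split}
\end{equation}
Multiply (\ref{kappa}) by $Z\geq0$ and take traces. By (\ref{Z_bounds}) and (\ref{output_bound}),
\begin{equation}
\label{pathwise}
\Tr F_k(X,H)\leq(1-s(H))\|A\|^2\Tr X+c_k
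\end{equation}
for all $X\geq0$ and $H\in\mathcal H$. Using (\ref{selection}) and then (\ref{pathwise}),
\begin{equation*}
\begin{split}
\Tr\mathbb{E}[P_{k+1}]&=\mathbb{E}[J_k(\bm\phi_k^*)]\leq\mathbb{E}[J_k(\bm\phi^\sharp(\mathbf{g}_k))]\\
&\leq\|A\|^2\,\mathbb{E}[\nu_k(\mathbf{g}_k)\Tr P_k]+c_k.
\end{split}
\end{equation*}
The last expectation factors, because $\mathbf{g}_k$ is independent of $P_k$. Thus (\ref{condition}) gives (\ref{recursion}), and iterating (\ref{recursion}) gives (\ref{final_bound}).
\end{proof}

With fixed transmit powers the left side of (\ref{condition}) does not depend on $k$, and (\ref{condition}) is exactly the hypothesis of \cite[Theorem V.2]{LQ}. The matrix $A$ in Theorem \ref{main_thm} may be unstable.

\begin{remark}
The same lines give a weaker sufficient condition. Let $N(H)$ be the orthogonal projection onto $\ker H$. As $H^TH$ is positive definite on $(\ker H)^\perp$, inequality (\ref{kappa}) holds for large $\kappa$ with $N(H)$ in place of $(1-s(H))I$. The first term on the right of (\ref{pathwise}) then becomes $\|A\|^2\Tr(N(H)X)$. Define
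\begin{equation*}
\bar N_k\triangleq\mathbb{E}\Big[\sum_{H\in\mathcal H}\pi_k(H|\mathbf{g}_k,\bm\phi^\sharp(\mathbf{g}_k))N(H)\Big].
\end{equation*}
Averaging as before produces $\|A\|^2\Tr(\bar N_k\mathbb{E}[P_k])$, so Theorem \ref{main_thm} holds with this $\kappa$ when (\ref{condition}) is replaced by $\|A\|^2\|\bar N_k\|\leq\rho<1$. This condition follows from (\ref{condition}), since $N(H)\leq(1-s(H))I$.
\end{remark}

\begin{example}
Let $M=n$ and let sensor $i$ measure the $i$-th state coordinate. Then $\mathbb{E}[\nu_k(\mathbf{g}_k)]$ is the probability that at least one measurement is lost under $\bm\phi^\sharp$, whereas $\|\bar N_k\|$ is only the largest of the $n$ individual loss probabilities.
\end{example}

\section{The case of output dependent quantization noise}
\label{quantizer_sec}
We now show that boundedness of $\{\breve R_k\}$ cannot be dropped for the noise model (\ref{quantizer}). A related divergence result, for a different quantization scheme, appears in \cite{SH}.

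\begin{proposition}
\label{divergence_prop}
Let $\breve R_k$ be given by (\ref{quantizer}), and let $A$ have an eigenvalue $\mu$ with $|\mu|\geq1$. Then $\Tr P_k\to\infty$ for every sequence of reception outcomes.
\end{proposition}

\begin{proof}
Take a unit vector $u\in\mathbb{C}^n$ with $Au=\mu u$, and $q>0$ with $Q\geq quu^*$. For $k\geq1$,
\begin{equation*}
\mathbb{E}[y_{i,k}^2]\geq\sum_{j=0}^{k-1}C_iA^jQ(A^j)^TC_i^T\geq qk|C_iu|^2,
\end{equation*}
and therefore $u^*\breve C_k^T\breve R_k^{-1}\breve C_ku\leq\epsilon_k\triangleq M/(\delta_bqk)$.

For $X>0$, the largest $t$ with $X\geq tuu^*$ is $1/(u^*X^{-1}u)$. Let $t_k\geq q$ be this number for $X=P_k\geq Q$. By the matrix inversion lemma, the updated covariance at time $k$ satisfies $Z^{-1}=P_k^{-1}+\breve C_k^T\breve R_k^{-1}\breve C_k$. Hence $Z\geq(t_k^{-1}+\epsilon_k)^{-1}uu^*$, and (\ref{Riccati}) with $|\mu|\geq1$ gives
\begin{equation*}
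t_{k+1}\geq q+(t_k^{-1}+\epsilon_k)^{-1}.
\end{equation*}
Since $\epsilon_k\to0$, a finite value of $\ell=\liminf t_k$ would satisfy $\ell\geq q+\ell$. So $\Tr P_k\geq t_k\to\infty$.
\end{proof}

Under (\ref{quantizer}) and (\ref{condition}), the following are therefore equivalent:
\begin{enumerate}
\item all eigenvalues of $A$ lie in the open unit disc;
\item $\{\breve R_k\}$ is bounded;
\item the filter with selection rule (\ref{selection}) is exponentially bounded.
\end{enumerate}
Indeed, 1) bounds the second moments of $x_k$ and so gives 2). Theorem \ref{main_thm} takes 2) to 3). Proposition \ref{divergence_prop} and Fatou's lemma take 3) to 1).

For instance, a scalar system with $A=C_1=1$ satisfies (\ref{condition}) for any fixed positive reception probability, yet its error covariance diverges under (\ref{quantizer}). Thus \cite[Theorem V.2]{LQ} has to be read with bounded noise variances, and Theorem \ref{main_thm} covers every instance of it in which the conclusion holds.

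\section{Conclusion}
For bounded noise variances, the stability theorem of \cite{LQ} follows from the bounds $0\leq Z\leq X$ and $HZH^T\leq\breve R_k$ on the measurement update, together with a single averaging step. When the quantization noise is proportional to the output second moment, as in (\ref{quantizer}), bounded noise variances are also necessary.

\end{document}
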